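# A SHORT PROOF OF THE MINIMAX RATE FOR THE MODIFIED LINEWISE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an image whose edge is the graph of a function of Hölder smoothness $\gamma>1$, separated from the top and the bottom of the unit square. The image is observed in Gaussian noise on a grid of $n$ points with randomly shifted lines. Korostelev and Tsybakov showed that their modified linewise procedure attains the minimax rate $n^{-\gamma/(\gamma+1)}$ for the expected area of the symmetric difference. We give a short self-contained proof of this theorem, including the lower bound. The proof needs no limit distribution, bias bound or tail bound for the change-point estimators.

**AMS Subject Classification:** 62 G 05

**Key words and phrases:** edge estimation, boundary fragment, linewise algorithm, minimax rate, change-point problem, sample splitting.

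## 1. Introduction

The edge of a noisy image crosses each line of the design at an unknown point. It is therefore natural to solve a change-point problem on every line and then to fit a curve to the results. Such procedures are called linewise. They reduce a two-dimensional array of data to a one-dimensional one, and the question is whether accuracy is lost in this reduction.

The minimax theory of edge estimation goes back to Tsybakov (1989), Korostelev (1991) and Korostelev and Tsybakov (1992a). For edges of smoothness $\gamma$ and suitable designs of $n$ points, the best rate is $n^{-\gamma/(\gamma+1)}$. Later work treats estimators that use the whole array: likelihood and least squares estimators (Mammen and Tsybakov (1995), Brunel (2013)), posterior distributions (Li and Ghosal (2017), Syring and Martin (2020)) and neural networks (Kim and Ohn (2026)). For the one-dimensional problem see Brunel (2018).

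Linewise procedures were analysed by Korostelev and Tsybakov (1992b), cited below as KT; see also Korostelev and Tsybakov (1993), Chapter 6. They found that merely smoothing the estimated change-points is suboptimal for $\gamma>1$. Their main result, Theorem 4.2, states that the optimal rate is restored if one keeps, on each line, one additional observation taken at the estimated change-point. The proof in KT approximates the law of the change-point estimator with exponentially small error, first for the full line and then for a mixture of its odd and even halves. It then treats near and distant candidate curves separately, using several results of Korostelev and Tsybakov (1992a). For the lower bound KT refer to the same paper, which deals with slightly different designs.

Here we prove this theorem, for the same estimator and the same class of images, without using any of these results. The main observation is that *the first step need not be accurate; it only has to hit a design point adjacent to the edge with probability bounded away from zero.* This holds because a random walk with negative drift may stay negative forever. One exponential inequality then covers all candidate curves, and the risk is bounded by summing it.

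The other tools are known. The estimator and the comparison with a rounded Taylor polynomial are due to Korostelev and Tsybakov. The calculation in Lemma 5.1 is the bound of Chernoff (1952), in the form used for set estimation by Brunel (2013, proof of Theorem 1). The idea of Lemma 5.2 occurs in Lemma 5.4 of KT, where it serves for distant candidates only. The fact about random walks is classical (Feller (1971), Chapter XII), and the lower bound uses the hypercube argument of Assouad (1983). All of these steps are proved below.

## 2. Image Model and Minimax Risk

Fix $\gamma>1$, $L>0$, $0<h<1/2$ and $\sigma>0$, and let $k$ be the largest integer less than $\gamma$. The class $\Sigma(\gamma,L,h)$ consists of the functions $g$ on $[0,1]$ with $h<g<1-h$ and

$$|g^{(k)}(x)-g^{(k)}(x')|\le L|x-x'|^{\gamma-k},\qquad x,x'\in[0,1].$$

The images are the sets

$$G=\{(x_1,x_2):\ 0\le x_1\le1,\ 0\le x_2\le g(x_1)\},\qquad g\in\Sigma(\gamma,L,h),$$

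and their class is denoted by $\mathcal G$.

Let $n=N^2$. We observe the design points $X_{ij}=(i/N,x_{ij})$ and the values $Y_{ij}$, where

$$x_{ij}=j/N-\eta_i,\qquad Y_{ij}=I(X_{ij}\in G)+\xi_{ij},\qquad i,j=1,\dots,N. \tag{2.1}$$

The shifts $\eta_i$ are uniform on $[0,1/N]$, the errors $\xi_{ij}$ are $(0,\sigma^2)$-Gaussian, and all these variables are independent. Since $x_{ij}$ is uniform on $[(j-1)/N,j/N]$, every interval $V\subset[0,1]$ of length $|V|$ satisfies

$$E\,\operatorname{card}\{j:\ x_{ij}\in V\}=N|V|. \tag{2.2}$$

An estimator $\hat G_n$ is a closed subset of the unit square that depends measurably on the observations and, possibly, on an independent randomization. Its loss is the area $d(G,\hat G_n)=\operatorname{mes}(G\Delta\hat G_n)$, and its maximal risk is

$$R_n(\hat G_n)=\sup_{G\in\mathcal G}E_G\,d(G,\hat G_n).$$

We put $\psi_n=n^{-\gamma/(\gamma+1)}$. The letters $c$ and $C$ denote positive constants that depend only on $\gamma,L,h,\sigma$ and may change from one occurrence to the next.

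## 3. Processing of a Single Line

The first step of the procedure is applied to each line $x_1=i/N$ separately. We drop the index $i$ in this section and write $\theta=g(i/N)$, so that $Y_j=I(x_j\le\theta)+\xi_j$.

A fair coin, independent of the data and of the coins on the other lines, selects either the odd or the even observations. Least squares on this subsample places $\theta$ between two of its consecutive points. The estimator is their midpoint, which is a design point of the *other* subsample. Explicitly, let $\epsilon\in\{0,1\}$ be the outcome of the toss, and let $j^*$ be the almost surely unique maximizer of

$$Q(j)=\sum_{s<j,\ j-s\ \mathrm{odd}}(Y_s-1/2)\qquad\text{over}\quad 1<j<N,\quad j\equiv\epsilon \pmod 2 .$$

From the whole line we retain the pair

$$\theta^*=x_{j^*},\qquad Y^*=Y_{j^*}=I(\theta^*\le\theta)+\xi_{j^*}. \tag{3.1}$$

Given $\eta$ and $\epsilon$, the index $j^*$ depends only on errors whose indices have the opposite parity. Hence $\xi_{j^*}$ is $(0,\sigma^2)$-Gaussian and independent of $\theta^*$.

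For $a\in[0,1]$ let $V(a)=(\min(a,\theta),\max(a,\theta)]$. The next lemma contains all that we need about the law of $\theta^*$.

**3.1. Lemma.** *If $N\ge2/h$, then for all $a\in[0,1]$*

$$c\min(N|a-\theta|,1)\le P_G(\theta^*\in V(a))\le N|a-\theta|.$$

**Proof.** The upper bound follows from (2.2), since $\theta^*$ is a design point.

Let $S_m$, $m\ge0$, be a random walk with $S_0=0$ and $(-1/2,\sigma^2)$-Gaussian steps, and let $\kappa=P(S_m<0\text{ for all }m\ge1)$. Since $S_m\to-\infty$ almost surely, there is a last time $\tau$ at which the walk attains its maximum. After time $\tau$ the walk stays strictly below $S_\tau$, so $P(\tau=m)\le\kappa$ for every $m$. Hence $\kappa>0$.

For the lower bound we may assume $|a-\theta|\le1/N$, because $V(a)$ shrinks as $a$ approaches $\theta$. Then $V(a)$ contains at most one design point, and by (2.2) it contains one with probability $N|a-\theta|$. Fix a shift $\eta$ for which this happens, and call the point $x_j$. We have $1<j<N$, since $h<\theta<1-h$ and $N\ge2/h$. Also $x_{j-1}\le\theta<x_{j+1}$. Therefore, as long as $1<j\pm2m<N$,

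$$Q(j+2m)-Q(j)=\sum_{s=1}^m(\xi_{j+2s-1}-1/2),\qquad Q(j-2m)-Q(j)=\sum_{s=1}^m(-\xi_{j-2s+1}-1/2).$$

These are initial segments of two independent copies of the walk $S$. If both stay negative and $\epsilon\equiv j \pmod 2$, then $\theta^*=x_j$. Thus $P_G(\theta^*\in V(a))\ge(\kappa^2/2)N|a-\theta|$. ∎

## 4. Piecewise-Polynomial Fitting

The second step uses only the pairs $(\theta_i^*,Y_i^*)$ given by (3.1), which are independent for different lines. Put

$$M=\lceil n^{1/(\gamma+1)}\rceil,\qquad \delta=1/M,\qquad u_\ell=\ell\delta .$$

For $\ell=1,\dots,M$, the lines of the $\ell$-th slice and their rescaled positions are

$$I_\ell=\{i:\ u_{\ell-1}\le i/N<u_\ell\},\qquad y_i=(i/N-u_{\ell-1})/\delta,\quad i\in I_\ell .$$

Let $\mathcal P$ be the finite set of polynomials $p$ of degree at most $k$, with integer coefficients, such that $0\le\delta^\gamma p\le1$ on $[0,1]$. Let $\hat p_\ell$ maximize over $\mathcal P$ the criterion

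$$J_\ell(p)=\sum_{i\in I_\ell}I\big(\theta_i^*\le\delta^\gamma p(y_i)\big)\,(Y_i^*-1/2), \tag{4.1}$$

with ties resolved by any measurable rule. Define

$$\hat g(x_1)=\delta^\gamma\,\hat p_\ell\big((x_1-u_{\ell-1})/\delta\big),\qquad u_{\ell-1}\le x_1<u_\ell,$$

and let $G_n^*$ be the closure of $\{(x_1,x_2):0\le x_1<1,\ 0\le x_2\le\hat g(x_1)\}$.

This is the estimator of KT, Section 4. Their parameter $\alpha=(m_0\delta^\gamma,\dots,m_k\delta^{\gamma-k})$ corresponds to $p(y)=m_0+\dots+m_ky^k$. For convenience they take $N$ even, $n^{1/(\gamma+1)}$ an integer and $\sigma=1$; we do not need these conventions.

**4.1. Theorem** (Korostelev and Tsybakov). *Let $\gamma>1$, $L>0$, $0<h<1/2$ and $\sigma>0$. In the model (2.1), for all sufficiently large $n=N^2$,*

$$R_n(G_n^*)\le C\psi_n, \tag{4.2}$$

$$\inf_{\hat G_n}R_n(\hat G_n)\ge c\,\psi_n, \tag{4.3}$$

*where the infimum is over all estimators. Thus $\psi_n=n^{-\gamma/(\gamma+1)}$ is the minimax rate of convergence, and $G_n^*$ attains it.*

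## 5. Proofs

Let $\nu=N\delta$; this is, up to rounding, the number of lines in a slice. The definition of $M$ gives $M\le N$ and $\frac12n^{-1/(\gamma+1)}\le\delta\le n^{-1/(\gamma+1)}$. Hence $\nu\ge1$, and

$$\operatorname{card}I_\ell\le2\nu,\qquad 2^{-\gamma-1}\le\nu N\delta^\gamma\le1,\qquad \nu\ge\tfrac12\,n^{(\gamma-1)/(2\gamma+2)}. \tag{5.1}$$

Since $\gamma>1$, the quantity $\nu$ grows at least as a positive power of $n$.

We first consider the contribution of one line to (4.1). In the notation of Section 3, put $W(a)=I(\theta^*\le a)(Y^*-1/2)$ and $t=1/(2\sigma^2)$.

**5.1. Lemma.** *If $N\ge2/h$, then for all $a,b\in[0,1]$*

$$E_G\,e^{t(W(a)-W(b))}\le\exp\big\{CN|b-\theta|-c\min(N|a-b|,1)\big\}.$$

**Proof.** Let $w=Y^*-1/2$ if $\theta^*>\theta$, and $w=1/2-Y^*$ otherwise. Then $W(a)-W(\theta)=w\,I(\theta^*\in V(a))$, and likewise for $b$. By (3.1), conditionally on $\theta^*$ the variable $w=\pm\xi_{j^*}-1/2$ is $(-1/2,\sigma^2)$-Gaussian. So the conditional expectation of $e^{t(W(a)-W(b))}$ equals $e^{-t/4}$ if $\theta^*\in V(a)\setminus V(b)$, equals $e^{3t/4}$ if $\theta^*\in V(b)\setminus V(a)$, and equals $1$ otherwise. In every case it is at most

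$$1-(1-e^{-t/4})\,I(\theta^*\in V(a))+e^{3t/4}\,I(\theta^*\in V(b)).$$

Taking expectations and applying Lemma 3.1, we get

$$E_G\,e^{t(W(a)-W(b))}\le1-c\min(N|a-\theta|,1)+CN|b-\theta|.$$

It remains to use $\min(N|a-\theta|,1)\ge\min(N|a-b|,1)-N|b-\theta|$ and $1+x\le e^x$. ∎

Write $\|\cdot\|$ for the supremum norm on $[0,1]$. The polynomials of degree at most $k$ form a finite-dimensional space. Hence there is $A=A(k)\ge1$ such that, for each such polynomial $q$, both $\|q'\|$ and the absolute values of the coefficients of $q$ are at most $A\|q\|$. In particular, for $s\ge0$,

$$\operatorname{card}\{q:\ \deg q\le k,\ q\text{ has integer coefficients},\ \|q\|\le s\}\le(2As+1)^{k+1}. \tag{5.2}$$

**5.2. Lemma.** *If $\nu\ge4A$, then for every $\ell$ and every polynomial $q$ of degree at most $k$*

$$\sum_{i\in I_\ell}\min\big(N\delta^\gamma|q(y_i)|,1\big)\ge c\min(\|q\|,\nu).$$

**Proof.** Take an open subinterval of $(0,1)$ of length $1/(2A)$ with one end at a maximum point of $|q|$. Since $\|q'\|\le A\|q\|$, we have $|q|\ge\|q\|/2$ on it. The points $y_i$ have spacing $1/\nu$, so at least $\nu/(2A)-1\ge\nu/(4A)$ of them lie in this interval. The sum is therefore at least $(4A)^{-1}\min(\nu N\delta^\gamma\|q\|/2,\ \nu)$, and (5.1) completes the proof. ∎

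**Proof of Theorem 4.1.** *Upper bound.* Fix $G\in\mathcal G$ and a slice $\ell$, and rescale the edge by setting $f_\ell(y)=\delta^{-\gamma}g(u_{\ell-1}+\delta y)$, $0\le y\le1$. Then $|f_\ell^{(k)}(y)-f_\ell^{(k)}(0)|\le L$, so $f_\ell$ is within $L$ of its Taylor polynomial of degree $k$ at zero. Rounding the coefficients of this polynomial to integers, we obtain a polynomial $p_\ell$ with

$$\|f_\ell-p_\ell\|\le B,\qquad B=L+k+1.$$

Let $n$ be so large that $N\ge2/h$, $\nu\ge4A$ and $B\delta^\gamma\le h$. The last condition ensures that $p_\ell\in\mathcal P$.

Take any $p\in\mathcal P$ and put $q=p-p_\ell$. On each line $i\in I_\ell$ apply Lemma 5.1 with $a=\delta^\gamma p(y_i)$ and $b=\delta^\gamma p_\ell(y_i)$. Here $\theta=\delta^\gamma f_\ell(y_i)$, so by (5.1) the terms $N|b-\theta|$ add up to at most $2\nu N\delta^\gamma B\le2B$. Markov's inequality, the independence of the lines and Lemma 5.2 now give

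$$
\begin{aligned}
P_G(\hat p_\ell=p)&\le P_G\big(J_\ell(p)\ge J_\ell(p_\ell)\big)\le E_G\,e^{t(J_\ell(p)-J_\ell(p_\ell))}\\
&\le C\exp\Big\{-c\sum_{i\in I_\ell}\min\big(N\delta^\gamma|q(y_i)|,1\big)\Big\}\le C\big(e^{-c\|q\|}+e^{-c\nu}\big).
\end{aligned}
\tag{5.3}
$$

For $p\in\mathcal P$ we have $\|q\|\le\delta^{-\gamma}\le Cn$, and hence $\operatorname{card}\mathcal P\le Cn^{k+1}$ by (5.2). Multiplying (5.3) by $\|q\|$ and summing over $p$, we find

$$E_G\|\hat p_\ell-p_\ell\|\le C\sum_q\|q\|e^{-c\|q\|}+Cn^{k+2}e^{-c\nu}\le C. \tag{5.4}$$

Indeed, the series, extended over all integer polynomials of degree at most $k$, does not depend on $n$ and converges by (5.2). The second term is bounded by the last inequality in (5.1).

Taking the closure in the definition of $G_n^*$ adds a set of measure zero. Therefore

$$d(G,G_n^*)=\delta^{\gamma+1}\sum_{\ell=1}^M\int_0^1|\hat p_\ell(y)-f_\ell(y)|\,dy\le\delta^{\gamma+1}\sum_{\ell=1}^M\big(B+\|\hat p_\ell-p_\ell\|\big). \tag{5.5}$$

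By (5.4), $E_G\,d(G,G_n^*)\le CM\delta^{\gamma+1}=C\delta^\gamma\le C\psi_n$ uniformly in $G$. This is (4.2).

*Lower bound.* Fix a nonzero infinitely differentiable function $\varphi$ with $0\le\varphi\le1$ and support in $(0,1)$. For $\omega\in\{0,1\}^M$ and $0<\beta\le1/4$ let

$$g_\omega=\frac12+\sum_{\ell=1}^M\omega_\ell\varphi_\ell,\qquad \varphi_\ell(x)=\beta\delta^\gamma\varphi\big((x-u_{\ell-1})/\delta\big).$$

The supports of the $\varphi_\ell$ are disjoint. Bounding the derivatives of orders $k$ and $k+1$, and using $0<\gamma-k\le1$, we get

$$|g_\omega^{(k)}(x)-g_\omega^{(k)}(x')|\le C\beta\delta^{\gamma-k}\min(1,|x-x'|/\delta)\le C\beta|x-x'|^{\gamma-k}.$$

Choose $\beta$, independently of $n$, so that $C\beta\le L$ and $\beta<1/2-h$. Then all the corresponding images $G_\omega$ belong to $\mathcal G$.

Changing $\omega_\ell$ adds to the image, or removes from it, the set

$$D_\ell=\{(x_1,x_2):\ 1/2<x_2\le1/2+\varphi_\ell(x_1)\}.$$

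These sets are disjoint and have area $\beta\delta^{\gamma+1}\int\varphi$. By (2.2) and (5.1), the expected number of design points in $D_\ell$ is at most $2\nu N\beta\delta^\gamma\le1/2$. So with probability at least $1/2$ there are none.

Let $\hat G_n$ be any estimator. Generate the samples for all $\omega$ from the same shifts, errors and randomization, and let $\omega,\omega'$ differ only in the $\ell$-th coordinate. If $D_\ell$ contains no design point, then the two samples coincide, and so do the two values of $\hat G_n$. The two losses inside $D_\ell$ are then $\operatorname{mes}(D_\ell\cap\hat G_n)$ and $\operatorname{mes}(D_\ell\setminus\hat G_n)$, which add up to $\operatorname{mes}D_\ell$. Consequently the expected loss inside $D_\ell$, averaged over $\omega$, is at least $\frac14\operatorname{mes}D_\ell$. Summation over $\ell$ yields

$$R_n(\hat G_n)\ge2^{-M}\sum_\omega E_{G_\omega}d(G_\omega,\hat G_n)\ge\frac{\beta}{4}\,\delta^\gamma\int\varphi\ \ge c\,\psi_n .$$

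This is (4.3). ∎

**5.3. Remark.** The same argument bounds all moments of the loss. For fixed $s\ge1$, multiply (5.3) by $\|q\|^s$ instead of $\|q\|$ and apply Minkowski's inequality in (5.5). This gives $\sup_{G\in\mathcal G}E_G\,d(G,G_n^*)^s\le C_s\psi_n^s$ for large $n$, with $C_s$ independent of $n$.

## REFERENCES

Assouad, P. (1983) Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris, Sér. I* 296, 1021-1024.

Brunel, V.-E. (2013) Adaptive estimation of convex polytopes and convex sets from noisy data. *Electronic Journal of Statistics* 7, 1301-1327; arXiv:1211.3224.

Brunel, V.-E. (2018) A change-point problem and inference for segment signals. *ESAIM: Probability and Statistics* 22; arXiv:1809.01975.

Chernoff, H. (1952) A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23, 493-507.

Feller, W. (1971) *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, N.Y.

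Kim, K. and Ohn, I. (2026) Rate-optimal neural boundary detection from unlabeled noisy images. arXiv:2606.00715.

Korostelev, A.P. (1991) Minimax reconstruction of planar images. *Theory of Probability and its Applications* 36, 158-165.

Korostelev, A.P. and Tsybakov, A.B. (1992a) Asymptotically minimax image reconstruction problems. In: *Topics in Nonparametric Estimation*, Khasminskii, R.Z., ed., AMS, Providence, RI.

Korostelev, A.P. and Tsybakov, A.B. (1992b) Minimax linewise algorithm for image reconstruction. Preprint, November 1992.

Korostelev, A.P. and Tsybakov, A.B. (1993) *Minimax Theory of Image Reconstruction*. Lecture Notes in Statistics 82, Springer, N.Y.

Li, M. and Ghosal, S. (2017) Bayesian detection of image boundaries. *Annals of Statistics* 45, 2190-2217.

Mammen, E. and Tsybakov, A.B. (1995) Asymptotical minimax recovery of sets with smooth boundaries. *Annals of Statistics* 23, 502-524.

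Syring, N. and Martin, R. (2020) Robust and rate-optimal Gibbs posterior inference on the boundary of a noisy image. *Annals of Statistics* 48, 1498-1513.

Tsybakov, A.B. (1989) Optimal estimation accuracy of nonsmooth images. *Problems of Information Transmission* 25, 180-191.
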